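# Optimal Generalized Linear Bandits in Polynomial Time Without Knowing the GLM

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Yun and Jun (2024) gave a confidence sequence (CS) and an optimistic bandit algorithm for every self-concordant generalized linear model (GLM), provided that the learner is told which GLM generates the rewards. We show that the learner does not need to be told. Our polynomial-time algorithm `CoinGLB` knows neither the link function, the dispersion, nor the base measure. In every such GLM, and against adaptively chosen arm-sets, it attains the instance-wise optimal leading regret $\widetilde O(d\sqrt{T/\kappa_\star(T)})$. This term has no polynomial dependence on the parameter norm $S$, and the transient term stays linear in the worst-case curvature $\kappa$. The first ingredient is a convex CS whose formula is the same for all GLMs: choose between two arms by a fair coin, and predict the coin from the reward by logistic regression. The second is a forecaster that certifies mean rewards under an unknown link by treating the graph of the link as a hyperplane.

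## 1 Introduction

In a generalized linear bandit (**GLB**; Filippi et al., 2010), pulling an arm $x$ yields a reward from an exponential family with natural parameter $\langle x,\theta_\star\rangle$. A line of work on logistic bandits (Faury et al., 2020; Abeille et al., 2021) identified the optimal leading regret as $d\sqrt{T/\kappa_\star(T)}$, where $1/\kappa_\star(T)$ is the average reward variance at the optimal arms. Lee et al. (2024) attained this rate for all self-concordant GLMs with one likelihood ratio-based CS and one algorithm, `OFUGLB`.

That construction takes the likelihood as an input. An exponential family is determined by its base measure, an infinite-dimensional object that fixes both the link and the noise. For ratings, counts or durations it is rarely known. Existing algorithms that do without the link assume randomly drawn arms and do not attain the instance-wise rate, and Kang et al. (2026) leave adversarial arms open. We ask whether one efficient algorithm can be optimal for all GLMs at once.

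**Contributions.** First, we construct a convex CS that does not depend on the GLM (Theorem 3.1). When the arm is chosen from a pair by a fair coin, the base measure affects the conditional law of the coin through a single scalar. An error in that scalar enlarges the radius only through its product with the gap between the two arms.

Second, we give `CoinGLB` (Theorem 4.1), whose regret is
$$
\widetilde O\Big(d\sqrt{T/\kappa_\star(T)}+\mathrm{poly}(M)\,(d^2\kappa+d^{5/2})\Big).
$$
Here $M$ is a crude bound on the norm of $\theta_\star$, the means, the variances and the self-concordance constant. For rewards in $[0,1]$, one can take $M=S\vee2$. With restarts, the same leading term is attained without knowing $M$ either (Corollary 4.2). To our knowledge, this is the first polynomial-time algorithm with the instance-wise optimal leading term for an unknown GLM.

## 2 Problem Setting

At each time $t$, the learner sees a finite arm-set $\mathcal X_t$, which may depend on the whole past. It pulls $x_t\in\mathcal X_t$ and receives $r_t\sim p(\cdot\mid x_t;\theta_\star)$, where
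$$
dp(r\mid x;\theta_\star)=\exp\big(r\langle x,\theta_\star\rangle-m(\langle x,\theta_\star\rangle)\big)\,d\nu(r),\qquad m(z)=\log\int e^{rz}\,d\nu(r). \tag{1}
$$
The reward has mean $\mu(\langle x,\theta_\star\rangle)$ and variance $\dot\mu(\langle x,\theta_\star\rangle)$, where $\mu=m'$. **The measure $\nu$, and hence $m$ and $\mu$, are unknown.** A dispersion $g(\tau)$ is absorbed into $\theta_\star$ and $\nu$, so our $T/\kappa_\star(T)$ is the $g(\tau)T/\kappa_\star(T)$ of Lee et al. (2024).

**Assumption 1.** $\|\theta_\star\|_2\le S$, and every arm has $\|x\|_2\le1$.

**Assumption 2.** There are a compact interval $Z\subseteq[-S,S]$ containing $\langle x,\theta_\star\rangle$ for every arm, and a number $M\ge S\vee2$, with the following property. The closed $1/M$-neighborhood of $Z$ lies in the interior of $\{m<\infty\}$, and on it
$$
|\mu|\le M,\qquad 0<\dot\mu\le M,\qquad |\ddot\mu|\le M\dot\mu .
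$$

By compactness, every nondegenerate family has such an $M$ whenever $Z$ lies in the interior of $\{m<\infty\}$. With $x_{t,\star}$ an optimal arm at time $t$, define
$$
\mathrm{Reg}(T)=\sum_{t\le T}\big\{\mu(\langle x_{t,\star},\theta_\star\rangle)-\mu(\langle x_t,\theta_\star\rangle)\big\},\qquad
\frac{T}{\kappa_\star(T)}=\sum_{t\le T}\dot\mu(\langle x_{t,\star},\theta_\star\rangle),\qquad
\kappa=\max_{z\in Z}\frac1{\dot\mu(z)} .
$$
The learner never knows $Z$ or $\kappa$. We write $\lesssim$ for inequality up to an absolute constant.

## 3 One Likelihood Ratio-based Confidence Sequence for All GLMs

Suppose that at time $t$ the learner uses the past to choose two arms $a_t,b_t$ and a *baseline* $p_t\in\mathbb R$. It draws a fair coin $\sigma_t\in\{\pm1\}$, and pulls $a_t$ if $\sigma_t=1$ and $b_t$ otherwise. With $u_t=a_t-b_t$ and $y_t=r_t-p_t$, let
$$
\mathcal L_t(\theta)=\sum_{s<t}\ell_s(\theta),\qquad \ell_s(\theta)=\log\big(1+e^{-\sigma_sy_s\langle u_s,\theta\rangle}\big).
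$$
This loss is convex and does not involve $\nu$. It is Lipschitz with constant $K_t=\sum_{s<t}|y_s|\,\|u_s\|_2$. A round without randomization is the case $a_t=b_t$, and it adds only a constant to the loss.

Let $\Delta_t=\langle u_t,\theta_\star\rangle$. The ideal baseline is $\bar\mu_t=\int_0^1\mu(\langle b_t+vu_t,\theta_\star\rangle)\,dv$, which lies between the means of the two arms. Put
$$
\mathcal E_t=\frac14\sum_{s<t}(\bar\mu_s-p_s)^2\Delta_s^2 .
$$

> **Theorem 3.1 (One CS for all GLMs).** Let $\Theta=\{\theta:\|\theta\|_2\le S\}$ contain $\theta_\star$. For every GLM (1), with probability at least $1-\delta$, for all $t\ge1$,
> $$
> \mathcal L_t(\theta_\star)-\min_\Theta\mathcal L_t\le\beta_t(\delta)^2+\mathcal E_t,\qquad
> \beta_t(\delta)^2=2\log\frac1\delta+2d\log\Big(e\vee\frac{eSK_t}{d}\Big).
> $$
> Suppose instead that both arms are pulled, with conditionally independent rewards $r_t$ from $a_t$ and $r_t'$ from $b_t$. Then the bound holds with $\sigma_t=1$, $y_t=r_t-r_t'$ and $\mathcal E_t=0$.

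Any known upper bound on $\mathcal E_t$ thus turns the sublevel sets of $\mathcal L_t$ into a convex CS.

**Remark 1 (Generality).** The theorem does not use Assumption 2, and its proof allows $\nu$ to change predictably with time. The two-pull version needs no baseline, but it is unavailable when the arm-set changes after every pull.

**Comparisons to Prior Works.** The likelihood ratio-based CSs of Emmenegger et al. (2023), Lee et al. (2024) and Clerico et al. (2025) allow any adaptive design, but they evaluate $m$. Ours asks for one coin flip per round instead. Eliminating a base measure by conditioning is classical for independent samples (Kalbfleisch, 1978; Prentice and Pyke, 1979; Liang and Qin, 2000), and nuisance-robust estimation of odds ratios is studied by Tchetgen Tchetgen et al. (2010). Theorem 3.1 adds a time-uniform bound with an explicit price for a wrong baseline.

### 3.1 Proof of Theorem 3.1 – Biasing the Coin

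**Lemma 3.2.** For every $\theta$, conditionally on everything before the coin,
$$
\mathbb E\,e^{(\ell_t(\theta_\star)-\ell_t(\theta))/2}\le e^{(\bar\mu_t-p_t)^2\Delta_t^2/8}.
$$

*Proof.* Drop the index $t$, and let $P$ be the law of $(\sigma,r)$. Since $m(\langle a,\theta_\star\rangle)-m(\langle b,\theta_\star\rangle)=\bar\mu\Delta$, the log-likelihood ratio of arm $a$ to arm $b$ is $(r-\bar\mu)\Delta$.

Let $h=(\bar\mu-p)\Delta$. Let $Q$ be the law of $(\sigma,r)$ when the coin has log-odds $h$ instead of $0$. By Bayes' rule, the log-odds of $\sigma$ given $r$ under $Q$ is $h+(r-\bar\mu)\Delta=y\Delta$. So $e^{-\ell(\theta_\star)}$ is the conditional mass function of $\sigma$ under $Q$, and $\mathbb E_Q\,e^{\ell(\theta_\star)-\ell(\theta)}=1$.

With $\pi=Q(\sigma=1)$, we have $\mathbb E_Q(dP/dQ)^2=\frac1{4\pi(1-\pi)}=\cosh^2(h/2)$. Cauchy–Schwarz gives
$$
\mathbb E_P\,e^{(\ell(\theta_\star)-\ell(\theta))/2}\le\cosh(h/2)\le e^{h^2/8}.\qquad\square
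$$

Hence $\exp\big(\frac12[\mathcal L_t(\theta_\star)-\mathcal L_t(\theta)-\mathcal E_t]\big)$ is a nonnegative supermartingale, and so is its uniform average over $\theta\in\Theta$. By Ville's inequality, the average stays below $1/\delta$ with probability at least $1-\delta$.

We finish with the shrinking argument that Lee et al. (2024) adapted from Blum and Kalai (1999) and Foster et al. (2018). Let $\widehat\theta$ minimize $\mathcal L_t$ on $\Theta$, and let $\alpha\in(0,1]$. The set $(1-\alpha)\widehat\theta+\alpha\Theta\subseteq\Theta$ has relative volume $\alpha^d$, and on it $\mathcal L_t\le\mathcal L_t(\widehat\theta)+2\alpha SK_t$. Therefore
$$
\mathcal L_t(\theta_\star)-\mathcal L_t(\widehat\theta)\le2\log\tfrac1\delta+2d\log\tfrac1\alpha+2\alpha SK_t+\mathcal E_t .
$$
Taking $\alpha=1\wedge d/(SK_t)$ proves the first claim.

For two pulls, let $\rho(r,r')$ be the joint density of the rewards with respect to $\nu\otimes\nu$. Then $\rho(r,r')e^{\ell(\theta_\star)}=\rho(r,r')+\rho(r',r)$, which is symmetric and has total mass $2$. The values of $e^{-\ell(\theta)}$ at $(r,r')$ and $(r',r)$ sum to $1$. Thus $\mathbb E\,e^{\ell(\theta_\star)-\ell(\theta)}=1$. By Jensen's inequality, Lemma 3.2 holds with right-hand side $1$, and the rest is unchanged. $\square$

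### 3.2 Intuitions Behind the Proof of Theorem 3.1

A wrong baseline for a fair coin is the right baseline for a slightly biased coin. Its price is the divergence between the two coins, which is quadratic in the bias.

Little information is lost when the two arms are close. In that case $\nabla^2\ell_t\approx\frac14y_t^2u_tu_t^\top$, whose mean is about $\dot\mu\cdot\mathrm{Cov}(x_t)$. This is the Fisher information that the randomization gives a learner who knows the GLM. The squared residual $y_t^2$ supplies the correct weight because, in a GLM, the variance equals the slope of $\mu$.

## 4 `CoinGLB`: One Algorithm for All Self-Concordant GLBs

The algorithm takes $(M,T,\delta)$ and sets
$$
L=10^4\log\frac{dMT}\delta,\quad Y=ML^2,\quad N=\lceil Y^{14}d\rceil,\quad \Gamma=Y^5N,\quad \epsilon_0=\frac1{Y^2\sqrt d},\quad \gamma=5\sqrt{dL}.
$$

**The Forecaster.** The forecaster keeps a partition of $[-Y,Y]$ into dyadic *cells*, initially one. Each cell $I$ has counters $n_I$ and $Q_I$, which start at zero. Let $\psi_I$ be the tent function that equals $1$ at the midpoint of $I$ and vanishes outside $I$. The features at time $t$ are
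$$
\Phi_t(x,p)=\Big(x,\ -1,\ -p/Y,\ \big(-\psi_I(p)\,\mathbb 1[I\text{ has been split}]\big)_I\Big).
$$
The forecaster also keeps a matrix $A_t$ and a vector $q_t$, starting from $A_1=Y^{-3}\mathbf I$ and $q_1=0$.

- **Forecast.** The map $p\mapsto\langle A_t^{-1}q_t,\Phi_t(x,p)\rangle$ is continuous and piecewise linear. Let $p_t(x)$ be its smallest zero in $[-Y,Y]$. If it has no zero, let $p_t(x)=Y$ when it is positive and $p_t(x)=-Y$ when it is negative.
- **Uncertainty.** With $I$ the cell containing $p_t(x)$, let
$$
\epsilon_t(x)^2=\Gamma\Big(\|\Phi_t(x,p_t(x))\|_{A_t^{-1}}^2+\frac1{1+Q_I}\Big).
$$
- **Training on $(x,r)$.** Let $y=r-p_t(x)$ and $\Phi=\Phi_t(x,p_t(x))$. Add $y\Phi$ to $q_t$, $y^2\Phi\Phi^\top$ to $A_t$, $1$ to $n_I$, and $y^2$ to $Q_I$. If now $n_I|I|\ge N$, split $I$ into its two halves.

**Algorithm 1 (`CoinGLB`).** In each round $t$:

1. Compute $p_t(x)$ and $\epsilon_t(x)$ for all $x\in\mathcal X_t$.
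2. If some arm has $\epsilon_t(x)>1/Y$, pull it, train, and end the round.
3. Let $U_t(x)$ be the interval $p_t(x)\pm36\,\epsilon_t(x)Q_I/n_I$, where $I\ni p_t(x)$. Let
$$
\mathcal A_t=\{x\in\mathcal X_t:\max U_t(x)\ge\min U_t(x')\ \ \forall x'\in\mathcal X_t\},\qquad \bar\epsilon_t=\max_{x\in\mathcal A_t}\epsilon_t(x).
$$
4. If $\bar\epsilon_t>\epsilon_0$, pull an arm of $\mathcal A_t$ attaining $\bar\epsilon_t$, train, and end the round.
5. Otherwise $t$ is a *coin round*. Using only the earlier coin rounds $s$, compute
$$
\widehat\theta_t\in\arg\min\big\{\mathcal L_t(\theta):\|\theta\|_2\le M,\ |\langle u_s,\theta\rangle|\le\tfrac1{2Y}\ \forall s\big\},\qquad H_t=M^{-2}\mathbf I+\sum_sy_s^2u_su_s^\top .
$$
6. Let $a_t$ maximize $\langle x,\widehat\theta_t\rangle$ over $\mathcal A_t$, and let $b_t$ maximize $\langle x,\widehat\theta_t\rangle+\gamma\|x-a_t\|_{H_t^{-1}}$ over $\mathcal A_t$. Set the baseline $p_t=p_t(a_t)$, and pull $a_t$ or $b_t$ by a fair coin.

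There are at most $t$ cells at time $t$, and the convex program in line 5 need only be solved to additive accuracy $1$. A round therefore takes time polynomial in $d$, $t$, $|\mathcal X_t|$ and $L$.

> **Theorem 4.1 (`CoinGLB` for an unknown GLM).** For every GLM satisfying Assumptions 1 and 2, with probability at least $1-\delta$, for all $n\le T$,
> $$
> \mathrm{Reg}(n)\le\underbrace{100\,dL\sqrt{\frac n{\kappa_\star(n)}}}_{\text{leading term}}+\underbrace{(ML^2)^{39}\Big(d^2\kappa+\min\Big\{d^{5/2},\ d\sqrt{\tfrac n{\kappa_\star(n)}}\Big\}\Big)}_{\text{transient term}} .
> $$

> **Corollary 4.2 (No prior knowledge).** There is a polynomial-time algorithm whose only input is $\delta\in(0,\frac12]$, with the following guarantee. For every GLM satisfying Assumptions 1 and 2 for some $M$, with probability at least $1-\delta$, for all $T\ge1$,
> $$
> \mathrm{Reg}(T)\lesssim d\sqrt{\frac T{\kappa_\star(T)}}\,\log\frac{dT}\delta+\mathrm{poly}\big(d,M,\kappa,\log\tfrac1\delta\big).
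> $$

### 4.1 Proof Sketch of Theorem 4.1

Theorem 3.1 is not enough on its own. It needs a baseline, and its loss is nearly flat when the two arms are far apart. For Gaussian rewards the curvature decays like $e^{-\Delta^2/8}$. The forecaster resolves both problems.

Let $f=\mu^{-1}$. A number $p$ is the mean of arm $x$ exactly when $\langle x,\theta_\star\rangle-f(p)=0$, and this expression is *linear in the pair* $(\theta_\star,f)$. The mean of the residual $r-p$ has the same sign as the expression. So the forecaster faces a noisy halfspace problem in which it chooses part of each example. By choosing $p$ on its current decision boundary, it obtains the bound of the second-order perceptron (Cesa-Bianchi et al., 2005) in every training round. This confines $(\theta_\star,f)$ to an ellipsoid and makes the intervals $U_t(x)$ valid.

The slope of $f$ can be as large as $\kappa$, so a fixed grid would put $\kappa$ into the dimension of the ellipsoid. Our rule uses a cell $I$ only about $N/|I|$ times. The total interpolation error then depends on the range of $f$ and not on its slope. This keeps the transient term linear in $\kappa$.

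In coin rounds, $\sum_t\dot\mu\,\Delta_t^2=\widetilde O(d^2)$ and the baseline has error of order $\epsilon_0<d^{-1/2}$. Thus $\mathcal E_t$ is no larger than the radius $\widetilde O(d)$, and the cost of learning $f$ stays out of the leading term. The full proof is in Appendix B.

### 4.2 Instantiations and Discussions of Theorem 4.1

**Table 1.** Regret bounds, omitting logarithms and the $\mathrm{poly}(M)$ factors of transient terms.

| Algorithm | Must know | Arm-sets | Regret |
|---|---|---|---|
| `OFUGLB` (Lee et al., 2024) | the GLM and $S$ | adaptive | $d\sqrt{T/\kappa_\star}+d^2\kappa$ |
| `ESTOR` (Kang et al., 2026) | the arm density | $K$ i.i.d. arms | $dK^{3/2}\sqrt T$ |
| Theorem 4.1 | $M$ | adaptive | $d\sqrt{T/\kappa_\star}+d^2\kappa+d^{5/2}$ |
| Corollary 4.2 | nothing | adaptive | $d\sqrt{T/\kappa_\star}+\mathrm{poly}(d,\kappa)$ |

**Optimality.** Up to logarithms, the leading term matches the local minimax lower bounds for learners who *know* the GLM. These are Theorem 2 of Abeille et al. (2021) for logistic bandits and Theorem 3 of Kim et al. (2026) for self-concordant GLMs. At every horizon, the whole bound is at most $\mathrm{poly}(M,L)\,(d\sqrt{T/\kappa_\star}+d^2\kappa)$.

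**Bounded GLBs.** Every nondegenerate $\nu$ on $[0,1]$ satisfies Assumption 2 with $M=S\vee2$. One tuning therefore covers binary, ordinal, zero-inflated and continuous rewards together.

**Unbounded GLBs.** For Gaussian rewards with unknown variance $\sigma^2$, the leading term is $\widetilde O(\sigma d\sqrt T)$. For counts, the learner need not know whether the family is Poisson, binomial or negative binomial.

**Scope.** We use the canonical form (1), as Lee et al. (2024) do. `ESTOR` allows general increasing links and noise of finite variance, so its reward model is larger than ours. We have not optimized the constants or the exponent $39$, and the polynomial in Corollary 4.2 has very high degree. We make no claim of practical performance for this tuning.

## 5 Conclusion

Knowing the GLM does not improve the leading regret of generalized linear bandits beyond logarithmic factors, even for polynomial-time learners facing adaptive arm-sets. A fair coin reduces every GLM to logistic regression with one scalar nuisance, and that scalar can be learned within the transient term. It remains open how the transient term must depend on $M$, and whether a $\mathrm{poly}(S)$-free leading term is efficiently attainable for unknown non-canonical links.

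## A Additional Related Works

**GLBs and Unknown Links.** Zhang et al. (2025) and Kim et al. (2026) obtain the instance-wise rate with one-pass updates for a known GLM. Bakhtiari et al. (2025) drop the distributional assumption for bounded rewards but keep a known link. Dey et al. (2026) and Ma and Cai (2026) study unknown links with random contexts. Offline GLMs with an unspecified base measure are studied by Rathouz and Gao (2009).

**Borrowed Tools.** Randomizing the action to remove a baseline follows Greenewald et al. (2017) and Krishnamurthy et al. (2018). Forecasting at a zero of the current score is defensive forecasting (Vovk et al., 2005). Testing residuals against both $x$ and functions of the forecast is how Kalai and Sastry (2009) and Gollakota et al. (2023) learn single-index models. Count-based refinement is in the spirit of Kleinberg et al. (2008). The constraints in line 5 resemble the admissible log-odds of Faury et al. (2020), and line 6 follows the challenger rule of Bengs et al. (2022).

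## B Proof of Theorem 4.1 – Regret Bound of `CoinGLB`

### B.1 Notation and the Good Event

We use the following consequences of the tuning without further mention:
$$
L\ge6000,\qquad Y\ge10^4L,\qquad Y\ge10^7M,\qquad \log(dTY^{10}/\delta)\le L/4 .
$$
Each round costs at most $2M$, so the theorem is trivial if $\kappa>T$. Assume $\kappa\le T$.

**The variance function and the link.** For $p\in\mu(Z)$, let $V(p)=\dot\mu(\mu^{-1}(p))$. Extend $V$ to $[-Y,Y]$ by $V(p)=V(\bar p)+|p-\bar p|$, where $\bar p$ is the nearest point of $\mu(Z)$. Since $V'=\ddot\mu/\dot\mu$ on $\mu(Z)$, the function $V$ is $M$-Lipschitz. Also $1/\kappa\le V\le2Y$.

Let $f$ be the antiderivative of $1/V$ that equals $\mu^{-1}$ on $\mu(Z)$. Then $|f|\le M+\log(1+2Y\kappa)\le Y/2$. For an interval $I$, write $|f(I)|$ for the length of $f(I\cap[-Y,Y])$.

**The hyperplane.** A cell is split only if $T|I|\ge N\ge2Y$. Hence all cells belong to a fixed family $\mathcal D$ of at most $4T$ dyadic intervals, with at most $L$ depths, and we index the features by $\mathcal D$. At all times $n_I|I|\le2N$ and $\|\Phi_t(x,p)\|_2^2\le3+L\le Y$.

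Let $w_\star$ consist of $\theta_\star$, the two numbers $\frac12(f(Y)\pm f(-Y))$, and the coefficient $f(\frac{a+b}2)-\frac12(f(a)+f(b))$ for each $I\in\mathcal D$ with endpoints $a,b$. Then
$$
\langle w_\star,\Phi_t(x,p)\rangle=\langle x,\theta_\star\rangle-f_t(p),
$$
where $f_t$ interpolates $f$ linearly on the current cells. The coefficient of $I$ is at most $|f(I)|/2$ in absolute value. Thus $\|w_\star\|_2^2\le M^2+Y^2/2+LY^2/4\le Y^3$. Let $D_t$ be $d+2$ plus the number of splits before round $t$.

**Per-round notation.** Let $\mu_s$ and $V_s$ be the mean and variance of the pulled arm, and $\mu_{s,\star}$ and $V_{s,\star}$ those of $x_{s,\star}$. Let $\eta_s=r_s-\mu_s$.

Rounds that end in line 2 or 4 are *training rounds*. For these, $p_s,I_s,\Phi_s,\epsilon_s$ denote the forecast, cell, feature and uncertainty of the pulled arm. We also put
$$
y_s=r_s-p_s,\qquad p_s'=f^{-1}(f_s(p_s))\in I_s,\qquad \zeta_s=\langle w_\star,\Phi_s\rangle=f(\mu_s)-f(p_s')\in[-Y,Y].
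$$

**The good event.** Let $\mathcal G$ be the event that the following hold for all $t\le T+1$, with $s$ ranging over $s<t$.

- **(G1)** $|r_s|\le Y$, and hence $|y_s|\le2Y$.
- **(G2)** The inequalities
$$
\tfrac14\sum c_sV_s-4Y^2L\le\sum c_sy_s^2\le2\sum c_s\big(V_s+(\mu_s-p_s)^2\big)+4Y^2L
$$
hold over training rounds for $c_s=\zeta_s^2/Y^2$, for $c_s=1\wedge\epsilon_s^2/\Gamma$, and for $c_s=\mathbb 1[I_s=I]$ with any $I\in\mathcal D$. They also hold over coin rounds for $c_s=1\wedge4Y^2\|u_s\|^2_{H_s^{-1}}$.
- **(G3)** Over training rounds, $-\sum\eta_s\zeta_s\le\frac1{4Y^2}\sum V_s\zeta_s^2+4Y^2L$.
- **(G4)** The bound of Theorem 3.1 holds for the coin rounds, with $M$ and $\delta/2$ in place of $S$ and $\delta$.

Lemma B.2 shows that $\mathbb P(\mathcal G)\ge1-\delta$. The main proof and Lemmas B.3–B.5 take place on $\mathcal G$.

### B.2 Main Proof

We use two facts about the forecaster, proved in Appendix B.3. By Lemma B.4,
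$$
\sum_{s\text{ training}}V_s\,(1\wedge\epsilon_s^2)\le Y^8N^2\le4Y^{36}d^2. \tag{2}
$$
By Lemma B.5, every arm with $\epsilon_t(x)\le1/Y$ satisfies
$$
\mu(\langle x,\theta_\star\rangle)\in U_t(x),\qquad |U_t(x)|\le720\,\dot\mu(\langle x,\theta_\star\rangle)\,\epsilon_t(x). \tag{3}
$$

**Surviving Arms.** Suppose round $t$ reaches line 3. By (3), $x_{t,\star}\in\mathcal A_t$. Take $x\in\mathcal A_t$ with mean $\mu_x$, and let $R=\mu_{t,\star}-\mu_x$. Then
$$
R\le|U_t(x)|+|U_t(x_{t,\star})|\le720\,\bar\epsilon_t\,(2V_{t,\star}+MR).
$$
Since $\bar\epsilon_t\le1/Y$, this gives $R\le2880\,\bar\epsilon_tV_{t,\star}$, and in particular $MR\le V_{t,\star}/2$. Therefore, for all $x\in\mathcal A_t$,
$$
\tfrac12V_{t,\star}\le V\le2V_{t,\star}\ \text{ on }[\mu_x,\mu_{t,\star}],\qquad
\mu_{t,\star}-\mu_x\le L\bar\epsilon_tV_{t,\star},\qquad
\langle x_{t,\star}-x,\theta_\star\rangle\le L\bar\epsilon_t . \tag{4}
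$$

**Bounding the Training Rounds.** A round that ends in line 2 contributes at least $1/(\kappa Y^2)$ to (2). These rounds cost at most $2M\cdot4Y^{38}d^2\kappa\le Y^{39}d^2\kappa$ in total.

A round that ends in line 4 has $\epsilon_0<\epsilon_s\le1$, and by (4) it costs at most $L\epsilon_sV_{s,\star}$. By (2) and (4), these rounds satisfy $\sum V_{s,\star}\epsilon_s^2\le8Y^{36}d^2$. Their total cost is therefore at most $8LY^{36}d^2/\epsilon_0\le Y^{39}d^{5/2}$. By Cauchy–Schwarz, their cost up to time $n$ is also at most $Y^{19}d\sqrt{n/\kappa_\star(n)}$.

**Bounding the Coin Rounds.** All sums in this step are over coin rounds. Let $G_t=\max_{x\in\{a_t,b_t\}}\langle x_{t,\star}-x,\theta_\star\rangle$. By (3) and (4),
$$
|\Delta_t|\le G_t\le L\epsilon_0\le\frac1{2Y},\qquad |\bar\mu_t-p_t|\le2L\epsilon_0V_{t,\star}. \tag{5}
$$
In particular, $\theta_\star$ is always feasible in line 5. We prove by induction that
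$$
\|\theta_\star-\widehat\theta_t\|_{H_t}\le\gamma. \tag{6}
$$

Assume (6) for all coin rounds $s<t$. Since $x_{s,\star}\in\mathcal A_s$, the choice of $b_s$ gives
$$
\langle x_{s,\star}-a_s,\theta_\star\rangle\le-\langle u_s,\widehat\theta_s\rangle+\gamma\|u_s\|_{H_s^{-1}} .
$$
The choice of $a_s$ gives $\langle u_s,\widehat\theta_s\rangle\ge0$, so the gap of $a_s$ is at most $\gamma\|u_s\|_{H_s^{-1}}$. Adding $\Delta_s\le\langle u_s,\widehat\theta_s\rangle+\gamma\|u_s\|_{H_s^{-1}}$ to the display bounds the gap of $b_s$. Thus $G_s\le2\gamma\|u_s\|_{H_s^{-1}}$. Together with (5),
$$
G_s^2\le\gamma^2c_s/Y^2,\qquad\text{where } c_s=1\wedge4Y^2\|u_s\|_{H_s^{-1}}^2 .
$$
Using $1\wedge a\le2\log(1+a)$ and telescoping determinants,
$$
\sum_{s<t}c_sy_s^2\le4Y^2\sum_{s<t}\big(1\wedge y_s^2\|u_s\|_{H_s^{-1}}^2\big)\le8Y^2\log\det(M^2H_t)\le8Y^2dL .
$$
By (G2), $\sum_{s<t}c_sV_s\le48Y^2dL$. Since $V_{s,\star}\le2V_s$ by (4),
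$$
\sum_{s<t}V_{s,\star}G_s^2\le96\gamma^2dL=2400\,d^2L^2. \tag{7}
$$

Now (5), (7) and $V_{s,\star}\le M$ give $\mathcal E_t\le L^2\epsilon_0^2M\cdot2400\,d^2L^2\le dL$. Also $K_t\le4YT$, so $\beta_t(\delta/2)^2\le dL$. By (G4),
$$
\mathcal L_t(\theta_\star)-\mathcal L_t(\widehat\theta_t)\le2dL .
$$
On the feasible set of line 5, every logit $y_s\langle u_s,\theta\rangle$ lies in $[-1,1]$, where the logistic loss has second derivative at least $1/6$. Taylor's theorem and the optimality of $\widehat\theta_t$ give, for every feasible $\theta$,
$$
\|\theta-\widehat\theta_t\|_{H_t}^2\le4+12\big(\mathcal L_t(\theta)-\mathcal L_t(\widehat\theta_t)\big).
$$
So $\theta_\star$ is within distance $\sqrt{4+24dL}$ of the exact minimizer, and any feasible point of additive accuracy $1$ is within distance $4$ of it. Since $\sqrt{4+24dL}+4\le\gamma$, (6) follows for either choice of $\widehat\theta_t$.

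**Wrapping Up.** By (4), a coin round costs at most $2V_{t,\star}G_t$. By (7) and Cauchy–Schwarz, the coin rounds up to time $n$ cost at most $100\,dL\sqrt{n/\kappa_\star(n)}$. Adding the training rounds proves the theorem. $\square$

### B.3 Supporting Lemmas

**Lemma B.1.** For $p,p'\in[-Y,Y]$, let $\zeta=f(p)-f(p')$ and $J=(p-p')\zeta\ge0$. Then:

- (i) $(p-p')^2\le2YJ$.
- (ii) $V(p)\zeta^2\le Y^2J$.
- (iii) $V(p')\le2V(p)+Y^2J$.
- (iv) If $|\zeta|\le\frac1{2M}$, then $V$ varies by a factor of at most $2$ between $p$ and $p'$.

*Proof.* Let $a=|p-p'|$. By the mean value theorem, $a=\bar V|\zeta|$ for a value $\bar V$ of $V$ between $p$ and $p'$, and $|\bar V-V(p)|\le Ma$. So $a^2=\bar VJ$, which gives (i). For (ii), $V(p)\zeta^2\le(\bar V+Ma)\zeta^2=(1+M|\zeta|)J$.

For (iii), $a^2\le(V(p)+Ma)J$ implies $a\le\sqrt{V(p)J}+MJ$. Hence $V(p')\le V(p)+Ma\le\frac32V(p)+\frac32M^2J$. For (iv), note that $\log V\circ f^{-1}$ is $M$-Lipschitz. $\square$

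**Lemma B.2.** $\mathbb P(\mathcal G)\ge1-\delta$.

*Proof.* Let $\mathbb E_s$ condition on everything before $r_s$, including the coin, and let $z=\langle x_s,\theta_\star\rangle$. For $|\lambda|\le1/M$, Assumption 2 gives
$$
\log\mathbb E_se^{\lambda\eta_s}=\lambda^2\int_0^1(1-v)\dot\mu(z+v\lambda)\,dv\le\lambda^2V_s\int_0^1(1-v)e^v\,dv\le\lambda^2V_s .
$$
Ville's inequality with $\lambda=-\zeta_s/(4Y^2)$ shows that (G3) fails with probability at most $e^{-L}$. Also $\mathbb E_se^{|\eta_s|/M}\le4$, so (G1) fails with probability at most $4Te^{-Y/(2M)}$.

For (G2), note that $|r_s|>Y$ implies $|\eta_s|>Y/2$ and $y_s^2\le16\eta_s^2$. Since $\eta_s^2\le8M^2e^{|\eta_s|/(2M)}$,
$$
\mathbb E_s\big[y_s^2\,\mathbb 1[|r_s|>Y]\big]\le512M^2e^{-Y/(4M)}\le\frac1{2T}\le\frac{V_s}2 .
$$
Each listed weight $c_s$ lies in $[0,1]$ and is determined before $r_s$. The variable $X_s=c_sy_s^2\,\mathbb 1[|r_s|\le Y]/(4Y^2)$ lies in $[0,1]$, and
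$$
\tfrac12c_sV_s\le4Y^2\,\mathbb E_sX_s\le c_s\big(V_s+(\mu_s-p_s)^2\big).
$$
By convexity, $\mathbb E_se^{X_s}\le e^{2\mathbb E_sX_s}$ and $\mathbb E_se^{-X_s}\le e^{-\mathbb E_sX_s/2}$. Ville's inequality then gives both bounds of (G2) on (G1), except with probability $2e^{-L}$ per weight sequence.

There are at most $4T+3$ sequences, so (G1)–(G3) fail with total probability at most $\delta/2$. Theorem 3.1 handles (G4). $\square$

From now on, sums are over training rounds $s<t$. Let $J_s=(\mu_s-p_s')\zeta_s\ge0$ and $\mathcal J_t=\sum J_s$.

**Lemma B.3.** If $D_t\le N$, then $\mathcal J_t\le\Gamma/Y^2$ and $\|w_\star\|_{A_t}^2\le\Gamma$.

*Proof.* *The perceptron bound.* Let $v=y_s\Phi_s$ and $a=\|v\|_{A_s^{-1}}^2$. The forecast rule and (G1) give $\langle A_s^{-1}q_s,v\rangle\le0$. Since $A_{s+1}^{-1}v=A_s^{-1}v/(1+a)$,
$$
\|q_{s+1}\|_{A_{s+1}^{-1}}^2\le\|q_s\|_{A_s^{-1}}^2+\frac a{1+a}\le\|q_s\|_{A_s^{-1}}^2+\log\frac{\det A_{s+1}}{\det A_s}.
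$$
The features used so far occupy at most $D_t$ coordinates. Hence
$$
\|q_t\|_{A_t^{-1}}^2\le\log\det(Y^3A_t)\le D_t\log(1+4TY^6)\le NL. \tag{8}
$$

*The interpolation error.* Let $5I$ be the interval concentric with $I$ and five times as long, and let $h_s=|I_s|\,|f(5I_s)|$. At each depth, $\sum_I|f(5I)|\le5Y$. Since $n_I|I|\le2N$, we get $\sum h_s\le10NLY\le NY^2$.

If $|\mu_s-p_s'|\ge2|I_s|$, then $|I_s||\zeta_s|\le J_s/2$. Otherwise $\mu_s\in5I_s$, and $|I_s||\zeta_s|\le h_s$. Since $|p_s-p_s'|\le|I_s|$, in both cases
$$
(\mu_s-p_s)\zeta_s\ge\tfrac12J_s-h_s,\qquad |(\mu_s-p_s)\zeta_s|\le\tfrac32J_s+h_s. \tag{9}
$$

*Combining.* We also have $|(\mu_s-p_s)\zeta_s|\le2Y^2$. So (9) and Lemma B.1(ii) give
$$
\big(V_s+(\mu_s-p_s)^2\big)\zeta_s^2\le4Y^2J_s+2Y^2h_s .
$$
By (G2),
$$
W:=\|w_\star\|_{A_t}^2\le1+\sum y_s^2\zeta_s^2\le8Y^2\mathcal J_t+5NY^4 .
$$
By (9), (G3) and Lemma B.1(ii),
$$
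\langle w_\star,q_t\rangle=\sum(\mu_s-p_s)\zeta_s+\sum\eta_s\zeta_s\ge\tfrac14\mathcal J_t-2NY^2 .
$$
On the other hand, (8) gives
$$
\langle w_\star,q_t\rangle\le\sqrt{WNL}\le\frac W{64Y^2}+16Y^2NL\le\tfrac18\mathcal J_t+NY^2+16Y^2NL .
$$
Thus $\mathcal J_t\le152\,Y^2NL\le Y^3N$ and $W\le1221\,Y^4NL\le Y^5N$. $\square$

**Lemma B.4.** For all $t\le T+1$, we have $D_t<N$ and $\sum V_s(1\wedge\epsilon_s^2)\le Y^8N^2$.

*Proof.* We first prove the second claim when $D_t\le N$. Let $c_s=1\wedge\epsilon_s^2/\Gamma$, and let $Q^{(s)}$ be the value of $Q_{I_s}$ before round $s$. By (G1),
$$
c_sy_s^2\le8Y^2\Big[\log\big(1+y_s^2\|\Phi_s\|_{A_s^{-1}}^2\big)+\log\Big(1+\frac{y_s^2}{1+Q^{(s)}}\Big)\Big].
$$
The first logarithms sum to $\log\det(Y^3A_t)\le NL$. The second ones sum to $\sum_I\log(1+Q_I)\le2NL$, because at most $2N$ cells have been created. By (G2), $\sum c_sV_s\le112\,Y^2NL\le Y^3N$. The claim follows from $1\wedge\epsilon_s^2\le\Gamma c_s$.

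Now $D_1<N$, and $D_t$ grows by at most one per round. It suffices to rule out $D_t=N$, so suppose this holds. Every training round has $\epsilon_s>\epsilon_0$. The bound just proved, Lemma B.1(iii) and Lemma B.3 then give
$$
\sum V(p_s')\le2Y^8N^2/\epsilon_0^2+\Gamma\le3Y^{12}dN^2. \tag{10}
$$

Let $\tau=4LY/N\le\frac1{2M}$. At most $LY/\tau=N/4$ cells have $|f(I)|>\tau$. On any other cell, $V\ge|I|/(2\tau)$ by the mean value theorem and Lemma B.1(iv). If such a cell has been split, it contributes at least
$$
\frac{n_I|I|}{2\tau}\ge\frac{N^2}{8LY}
$$
to (10). There are thus at most $24LY^{13}d\le N/4$ of them. So $D_t\le d+2+N/2<N$, a contradiction. $\square$

**Lemma B.5.** If $\epsilon_t(x)\le1/Y$, then (3) holds.

*Proof.* Write $\epsilon=\epsilon_t(x)$, $p=p_t(x)$, $v=V(p)$ and $z=\langle x,\theta_\star\rangle$. Let $I\ni p$ be the current cell, with counters $n$ and $Q$. The definition of $\epsilon$ gives $Q\ge\Gamma/(2\epsilon^2)\ge35\Gamma$. Lemma B.3 applies by Lemma B.4.

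Restrict sums to the $n$ rounds with $I_s=I$. We have $|\sum V(p_s')-nv|\le Mn|I|\le2MN$. Applying Lemma B.1(iii) in both directions gives
$$
\tfrac12nv-\Gamma\le\sum V_s\le2nv+2\Gamma .
$$
By Lemma B.1(i), $\sum(\mu_s-p_s)^2\le4Y\mathcal J_t+2n|I|^2\le\Gamma$. So (G2) yields $\frac18nv-\Gamma\le Q\le4nv+7\Gamma$. Since $Q\ge35\Gamma$,
$$
v/9\le Q/n\le5v. \tag{11}
$$

It follows that $|I|\le2N/n\le10Nv/Q\le v\epsilon/2$. Then $V\ge v/2$ on $I$, and so $|f_t(p)-f(p)|\le|f(I)|\le\epsilon$. By Lemma B.3,
$$
|z-f_t(p)|\le\|w_\star\|_{A_t}\,\|\Phi_t(x,p)\|_{A_t^{-1}}\le\epsilon .
$$
Hence $|z-f(p)|\le2\epsilon\le\frac1{2M}$. Lemma B.1(iv) gives $|\mu(z)-p|\le4v\epsilon$ and $v\le2\dot\mu(z)$. By (11), $|\mu(z)-p|\le36\,\epsilon Q/n$ and $|U_t(x)|=72\,\epsilon Q/n\le720\,\dot\mu(z)\epsilon$. $\square$

## C Proof of Corollary 4.2 – Removing the Last Input

Restart `CoinGLB` in epochs $j=1,2,\dots$ of length $T_j=2^{2^j}$, with inputs $M_j=2\vee T_j^{1/400}$ and $\delta_j=2^{-j}\delta$. Assumption 2 remains true when $M$ is increased. So with probability at least $1-\delta$, Theorem 4.1 holds in every epoch with $M_j\ge M$.

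If $T<2M^{1600}$, the regret is at most $4M^{1601}$. Otherwise, let $T$ fall in epoch $k$, so that $T_{k-1}\le T\le2T_k$. Then $T_{k-2}=T_k^{1/4}\ge M^{400}$, and the theorem applies to the last three epochs. The earlier epochs have total length at most $2T_{k-3}\le2T^{1/4}$, and they cost at most $4MT^{1/4}$.

In the last three epochs, $T_j\le T^2$. Hence $M_j\le T^{1/200}$ and $L\lesssim\log(dT/\delta)$. Since $39/200<1/4$,
$$
\mathrm{Reg}(T)\lesssim d\sqrt{\frac T{\kappa_\star(T)}}\,\log\frac{dT}\delta+P\,T^{1/4},\qquad P=M+(d^2\kappa+d^{5/2})\log^{78}\frac{2d}\delta .
$$
Finally, $PT^{1/4}\le\sqrt{T/\kappa}+P^2\sqrt\kappa$ and $T/\kappa\le T/\kappa_\star(T)$. $\square$
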